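\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathbf{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fopt}{f_{opt}}

\begin{document}
\title{The Sample Complexity of Agnostic PAC Learning\\ with Deterministic Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In agnostic PAC learning with deterministic labels, the data is labeled by an arbitrary function that need not belong to the hypothesis class. The VC dimension does not determine the sample complexity of this problem, and the known bounds are tight only for particular classes. In this paper we determine it for every class, accuracy $\delta$ and confidence, up to a factor polylogarithmic in $1/\delta$. The answer is a formula in the length, distance and size of the error correcting codes contained in the class. The proof builds on the error exponent analysis of Hendel and Feder, which splits agnostic learning into a realizable problem and a competition between hypotheses. We prove such a decomposition without stability assumptions, in which the cost of the competition depends only on the region where the best hypothesis errs. For classes of infinite diameter and small $\delta$ we find the sample complexity up to universal constants, and answer an open question of Ben-David, Hanneke, Mansouri and Shaeiri.
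\end{abstract}

\section{Introduction}
The Probably Approximately Correct (PAC) criterion \cite{valiant} asks how many samples are needed to come within $\delta$ of the best risk in a hypothesis class. For a class of VC dimension $d$, the answer is of order $d/\delta$ when the labels come from the class, and $d/\delta^2$ when they may be random.

Deterministic labels lie between these cases. The label is a function of the features, but nothing is assumed about that function. A learner can then memorize its sample, and so beat the best hypothesis on points that appear again. As a result, classes of equal VC dimension can have very different sample complexities \cite{bdu}. Which property of the class decides the sample complexity has remained open.

In this paper we answer this question up to logarithmic factors. View the restriction of the class to $k$ points as a set of binary words, and let $b(k)$ be the largest value of (relative distance)$\times$(log size) among the codes it contains. At constant confidence, the sample complexity is
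\[
\widetilde\Theta\left(\frac d\delta+\sup_k\min\left\{\frac{b(k)}{\delta^2},\ \frac{k^{1/3}\,b(k)^{2/3}}{\delta}\right\}\right).
\]

Our starting point is the work of Hendel and Feder \cite{hf}. For a fixed distribution, and under a stability assumption, they split the error probability of Empirical Risk Minimization (ERM) into two terms. The first is the error of realizable learning of the best hypothesis. The second is the probability that a rival wins a comparison of sample counts. A rival collects its votes only where the best hypothesis errs, and this is also the only place where memorization gains on that hypothesis. We build a learner whose cost of competition is confined to this region, and then set the cost against the gain.

\subsection{Related Work}
Ben-David and Urner \cite{bdu} showed that the dependence on $\delta$ is governed by the diameter $K$, the largest number of points on which two hypotheses disagree. Finite diameter gives $\widetilde O(K/\delta)$, and infinite diameter forces $\Omega(1/\delta^2)$.

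The best previous bounds are due to Ben-David, Hanneke, Mansouri and Shaeiri \cite{bhms}, who combine ERM with memorization. For finite $K$, constant confidence and small $\delta$, they place the sample complexity between $\Omega((K^{1/3}+d)/\delta)$ and $\widetilde O(K^{1/3}d^{2/3}/\delta)$, and construct classes that attain the upper bound. For infinite $K$, they place the coefficient of $1/\delta^2$, up to logarithms, between two dimensions, SET-VC and PERT-VC. They ask whether these can differ. We close both gaps for every class, and show that neither upper bound is tight in general.

Several of our tools have earlier sources. The randomly biased labels in the lower bound extend a construction of \cite{bhms}. Finite covers built from a sample are used in \cite{hklm}. Abstention is used to obtain fast rates, also for deterministic labels, in \cite{bz}. Our rule for when to abstain is an instance of defensive forecasting \cite{vts}, with constraints similar to those of multi-group learning \cite{th}. For random labels, the optimal excess risk in terms of $d$ and the best risk was found in \cite{mqz}. Its leading term depends on the mass of the error region, whereas ours depends on how rich the class is on that region.

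\section{Problem Formulation}
The feature space $\X$ is a Borel subset of a Euclidean space, which includes the case of any countable set. Features are drawn i.i.d.\ from an unknown distribution $P$, and are labeled by an unknown measurable ground truth $g:\X\to\{0,1\}$. The hypothesis class $\F$ consists of binary functions, has VC dimension $d$, and satisfies the usual measurability conditions.

The risk of a classifier is $R(f)=\Pr(f(x)\ne y)$, and $R^*=\inf_{f\in\F}R(f)$. A \emph{soft} classifier $\phi:\X\to[0,1]$ has risk $R(\phi)=\E|\phi(x)-y|$. Soft classifiers appear only as an intermediate step.

\subsection{PAC Learning with Deterministic Labels}
A learner may use internal randomness, and may output any binary classifier. The sample complexity $m(\delta,\eta)$ is the least sample size at which some learner achieves
\[
\Pr\big(R(\hat f)-R^*>\delta\big)\le\eta\qquad\text{for every $P$ and $g$.}
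\]
We write $L=\ln(1/\eta)$. The letters $c,C$ denote positive universal constants that may change from line to line. In our results, $\widetilde\Theta$ hides only powers of $\ln(1/\delta)$.

\subsection{VC Theory}
If $|\F|\ge3$, $\delta\le1/8$ and $\eta\le1/100$, the realizable lower bound \cite{behw,ehkv} and the agnostic upper bound \cite{tal} give
\begin{equation}\label{classical}
c\,(d+L)/\delta\le m(\delta,\eta)\le C(d+L)/\delta^2 .
\end{equation}
For $n\ge d$, denote
\[
A=d\ln(en/d)+L .
\]
The class has at most $(en/d)^d$ patterns on $n$ points. For a fixed $f\in\F$, with probability at least $1-\eta$, every hypothesis that agrees with $f$ on $n$ random points differs from it on mass at most $CA/n$ \cite{behw}. We call this the \emph{realizable bound}.

Let $Q$ be a measure of total mass at most $1$. Denote by $M_Q(\rho)$ the largest number of hypotheses whose pairwise distances $Q(f\ne f')$ are all at least $\rho$. Haussler's bound \cite{haussler}, $M_Q(\rho)\le e(d+1)(2e/\rho)^d$, implies
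\begin{equation}\label{haussler}
\ln M_Q(\rho)\le3d\ln(2e/\rho),\qquad0<\rho\le1 .
\end{equation}

\section{Preliminaries}
This section defines the quantities that appear in the results. One simple class will illustrate them.

\begin{definition}[Block class]
Divide $K$ points into $d\ge2$ blocks of equal size. The block class consists of the $2^d$ functions that are constant on every block.
\end{definition}

Its VC dimension is $d$ and its diameter is $K$.

\begin{definition}[Error region]
Fix a reference hypothesis $\fopt\in\F$. Its error measure is $Q(B)=\Pr(x\in B,\ \fopt(x)\ne y)$. For deterministic labels, $Q$ is the restriction of $P$ to the error region $E=\{\fopt\ne g\}$.
\end{definition}

Following \cite{hf}, one classifier \emph{dominates} another at the points where the first is right and the second is wrong. A rival can dominate $\fopt$ only inside $E$.

\begin{definition}[Width]
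Let $(G_f)_{f\in\F}$ be the centered Gaussian process with covariance $\int ff'\,dQ$. Let $\omega(Q)$ be the supremum of $\E\max_{f\in F}G_f$ over finite $F\subseteq\F$, and let $\Delta(Q)=\sup_{f,f'\in\F}Q(f\ne f')$. The width of $\F$ under $Q$ is
\[
W(Q)=\omega(Q)+\sqrt{L\,\Delta(Q)} .
\]
\end{definition}

Suppose that the error region in the block class has mass $\tau$. If this mass is spread evenly over the blocks, $\omega(Q)$ is of order $\sqrt{\tau d}$. If it lies in one block, $\omega(Q)$ is of order $\sqrt\tau$.

\begin{definition}[Code profile]
A $(k,r,N)$-code in $\F$ is a set of at most $k$ distinct points, together with $N\ge2$ hypotheses, every two of which disagree on at least $r>0$ of these points. The code profile of $\F$ is
\[
b(k)=\max\Big\{\frac rk\ln\frac N\eta\ :\ \F\text{ contains a $(k,r,N)$-code}\Big\},
\]
with $b(k)=0$ if there is no such code. Denote
\begin{equation}\label{gamma}
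\gamma(k,b)=\min\Big\{\frac b{\delta^2},\frac{(kb^2)^{1/3}}\delta\Big\},\qquad
\Gamma(\delta,\eta)=\frac{d+L}\delta+\sup_{k\ge1}\gamma\big(k,b(k)\big).
\end{equation}
\end{definition}

By the Gilbert--Varshamov bound, $\{0,1\}^d$ contains at least $\max\{2,e^{d/8}\}$ words at pairwise distance at least $d/4$. Hence the block class has $b(K)\ge c(d+L)$. It also has $b(k)\le(d+L)\min\{1,K/k\}$ for all $k$. The supremum in (\ref{gamma}) is therefore of order $\gamma(K,d+L)$.

\begin{definition}[SET-VC and PERT-VC \cite{bdu,bhms}]
Sets $B_1,\dots,B_s$ are set-shattered if, for every $\sigma\in\{0,1\}^s$, some hypothesis equals $\sigma_i$ on all of $B_i$ for every $i$. SET-VC is the largest $s$ for which this is possible with arbitrarily large sets. PERT-VC is the least VC dimension of a class obtained by changing each hypothesis on a uniformly bounded number of points.
\end{definition}

SET-VC is at most $d$, and it is positive exactly when the diameter is infinite.

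\section{Theoretical Results}
We make two assumptions throughout. Neither concerns the distribution or the ground truth.

\begin{assumption}
$d<\infty$ and $|\F|\ge3$.
\end{assumption}
\begin{assumption}
$0<\delta\le1/8$ and $0<\eta\le1/100$.
\end{assumption}

The first result is the decomposition. It holds for random labels as well.

\begin{theorem}\label{thm:dec}
For $n\ge d$ there is a rule that maps $3n$ samples to a soft classifier $\phi$, with the following property. For every distribution on $\X\times\{0,1\}$ and every $\fopt\in\F$ with error measure $Q$, with probability at least $1-\eta$,
\[
R(\phi)-R(\fopt)\le C\,\frac An+C\,\frac{W(Q)}{\sqrt n}.
\]
\end{theorem}

The proof is in Appendix \ref{app:dec}. The first term is the realizable bound, and the second is the cost of the competition. Outside the error region, the richness of the class is paid for only at the realizable rate.

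Our main result follows by adding memorization and proving a converse.

\begin{theorem}\label{thm:main}
For every class $\F$,
\[
\frac{c\,\Gamma(\delta,\eta)}{\ln(1/\delta)}\ \le\ m(\delta,\eta)\ \le\ C\,\Gamma(\delta,\eta)\ln^3(1/\delta).
\]
The logarithm on the left can be dropped when $\Gamma\ge C(d\ln(1/\delta)+L)/\delta$.
\end{theorem}

The proof is in Appendix \ref{app:main}. To interpret the formula, suppose that $t$ of the $n$ samples fall on the $k$ points of a code, and measure risk in units of $1/n$. The competition costs about $\sqrt{tb}$, and memorization gains about $t^2/k$. The largest possible difference is of order $(kb^2)^{1/3}$, and the restriction $t\le n$ produces the term $b/\delta^2$.

If the diameter is $K$, every code has $r\le K$, and (\ref{haussler}) gives $kb(k)^2\le CK(d+L)^2$. Thus Theorem \ref{thm:main} recovers the rate $\widetilde O(K^{1/3}d^{2/3}/\delta)$ of \cite{bhms}. For infinite diameter and small $\delta$, no logarithm is needed.

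\begin{theorem}\label{thm:set}
Let $s=\textup{SET-VC}(\F)\ge1$. There is $\delta_0>0$, depending only on $\F$, such that for all $\delta\le\delta_0$,
\[
c\,(s+L)/\delta^2\le m(\delta,\eta)\le C(s+L)/\delta^2 .
\]
\end{theorem}

The proof is in Appendix \ref{app:set}. The lower bound goes back to \cite{bdu}, and the upper bound is new. Section \ref{sec:ex} gives classes with SET-VC equal to $1$ and arbitrarily large PERT-VC. So the two dimensions of \cite{bhms} can differ, and SET-VC is the one that determines the leading term.

\subsection{Derivation of the Learner}\label{sec:learner}
The rule of Theorem \ref{thm:dec} has three steps. Each uses $n$ fresh samples.

\emph{Step 1: a finite class.} Choose one hypothesis for every pattern of $\F$ on the sample. Call the resulting set $F$.

\emph{Step 2: where to abstain.} Consider actions $a\in\{0,1,\bot\}$, where $\bot$ means abstention. A \emph{test} is a pair $(u,v)$ of functions of $(x,a,y)$. For every $f\in F$, include the test
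\begin{equation}\label{test1}
u=\one\{a=1-y,\ f(x)=y\},\qquad v=\one\{a=y,\ f(x)\ne y\}.
\end{equation}
It compares the two dominating regions of $f$ and the action. For every $f,f',f''\in F$, also include the test
\begin{equation}\label{test2}
\begin{aligned}
u&=\tfrac1{64}\one\{a=\bot,\ f'(x)\ne f''(x),\ f(x)=y\},\\
v&=\one\{a=\bot,\ f'(x)\ne f''(x),\ f(x)\ne y\}.
\end{aligned}
\end{equation}
It checks that, where $f'$ and $f''$ disagree, $f$ errs on a constant fraction of the abstentions.

Give every test $\tau=(u,v)$ the weight $\kappa_0(\tau)=1$, and process the samples in order. Before sample $i$, choose for each $x$ a distribution $q_i(\cdot|x)$ on actions such that
\begin{equation}\label{defend}
\sum_\tau\kappa_{i-1}(\tau)\sum_aq_i(a|x)\,\big(u-\tfrac v8\big)(x,a,y)\le0\qquad\text{for both }y\in\{0,1\}.
\end{equation}
Lemma \ref{lem:tests} shows that this is possible. Let $u_i,v_i$ be the averages of $u,v$ at $(x_i,y_i)$ under $q_i(\cdot|x_i)$, and update
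\[
\kappa_i(\tau)=\kappa_{i-1}(\tau)(1+u_i-v_i/8).
\]
At the end, set $\bar q=\frac1n\sum_iq_i$ and $w(x)=\bar q(\bot|x)$.

\emph{Step 3: the competition.} Let $\tilde f\in F$ minimize $\sum_iw(x_i)\one\{f(x_i)\ne y_i\}$. Output
\[
\phi(x)=\bar q(1|x)+w(x)\tilde f(x).
\]

For deterministic labels we add two steps. Before Step 1, we memorize a sample and overwrite every hypothesis with the true labels on it. After Step 3, we round $\phi$ to a binary classifier. Both are specified in Appendix \ref{app:mem}.

\section{Example}\label{sec:ex}
We evaluate the formula for a class built from Reed--Solomon codes. Fix $\eta=1/100$, $d\ge2$ and a prime $q\ge2d$. The class $\mathcal R_q$ consists of the indicators of graphs of polynomials of degree less than $d$ in the plane $\mathbb F_q^2$. Two graphs share fewer than $d$ points. Together with interpolation, this shows that the VC dimension is $d$. The diameter is $2q$.

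Consider a $(k,r,N)$-code, and put $b=(r/k)\ln(100N)$.

Suppose first that $r^2\ge8dk$. At least $N-1$ of the words have weight at least $h=\lceil r/2\rceil$. Choose $h$ points from the support of each of $N-1$ such words. The Cauchy--Schwarz inequality, applied to the number of times each point is chosen, gives
\[
(N-1)^2h^2/k\le(N-1)h+(N-1)^2d .
\]
Since $h^2\ge2dk$, we get $N\le5k/r$. Hence $b\le C$ and $kb^2\le Cr\le Cq$.

Suppose next that $r^2<8dk$. If $r/k\ge\delta$, then (\ref{haussler}) gives $kb^2\le Cd^3\ln^2(1/\delta)$. If $r/k<\delta$, it gives $b\le Cd\delta\ln(1/\delta)$. In both cases $\gamma(k,b)\le Cd\ln(1/\delta)/\delta$.

Finally, two constant polynomials form a $(2q,2q,2)$-code. Theorem \ref{thm:main} now yields
\[
m=\widetilde\Theta\Big(\frac d\delta+\min\Big\{\frac1{\delta^2},\frac{q^{1/3}}\delta\Big\}\Big).
\]
Take $q$ of order $d^3$ and $\delta\le d^{-2/3}$. Then $\mathcal R_q$ needs $\widetilde\Theta(d/\delta)$ samples. A block class with the same VC dimension, and diameter of the same order, needs $\widetilde\Theta(d^{5/3}/\delta)$.

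Now place the planes for all primes $q\ge2d$ side by side. Let $\mathcal R$ be the union of the classes $\mathcal R_q$, with each hypothesis equal to zero outside its plane. The same calculation gives $m=\widetilde\Theta(d/\delta+1/\delta^2)$.

The class $\mathcal R$ has SET-VC equal to $1$. Its diameter is infinite, and set-shattering two sets of size $d$ would require two different graphs through the same $d$ points.

Its PERT-VC equals $d$. Indeed, change each hypothesis on at most $k_0$ points, and let $d'$ be the resulting VC dimension. Under the uniform distribution on $\mathbb F_q^2$, there are still $q^d$ hypotheses at pairwise distance at least $2(q-d-k_0)/q^2$, which is at least $1/q$ for large $q$. Haussler's bound gives $q^d\le e(d'+1)(2eq)^{d'}$. Letting $q\to\infty$ shows that $d'\ge d$.

\section{Conclusions and Future Research}
The sample complexity of agnostic learning with deterministic labels is determined, up to powers of $\ln(1/\delta)$, by the codes inside the hypothesis class. For infinite diameter, its leading term is $\Theta((\text{SET-VC}+L)/\delta^2)$. Both results come from confining the competition between hypotheses to the error region of the best one.

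We have not removed the logarithmic factors from Theorem \ref{thm:main}. Doing so may require a quantity that combines several distance scales. Our learner is also randomized, and it is not computationally efficient in general. Finding efficient versions for specific classes is a natural next step.

\appendices
\section{Standard Tools}
\emph{Gaussian processes} \cite{ver}. The Sudakov--Fernique inequality states that increasing the variances of all increments of a finite centered Gaussian process cannot decrease its expected maximum. Hence $W$ is monotone in the distances $Q(f\ne f')$. Adding independent processes shows that
\[
W(Q_1+Q_2)\le W(Q_1)+W(Q_2).
\]
Also, $W(tQ)=\sqrt t\,W(Q)$. Dudley's inequality is
\begin{equation}\label{dudley}
\omega(Q)\le C\int_0^1\sqrt{\ln M_Q(z^2)}\,dz .
\end{equation}
With (\ref{haussler}) and scaling, it gives
\begin{equation}\label{crude}
W(Q)\le C\sqrt{Q(\X)(d+L)} .
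\end{equation}

\emph{Empirical processes} \cite{ver,blm}. Let $P_n$ be the empirical distribution of $n$ i.i.d.\ samples $z_i$, and write $P\psi$ for the mean of $\psi$. Consider finitely many functions $\psi$ with values in $[-1,1]$ and $P\psi^2\le\sigma^2$, and put $Z=\max_\psi(P-P_n)\psi$. Symmetrization gives
\[
\E Z\le\frac Cn\,\E\max_\psi\sum_i\zeta_i\psi(z_i),
\]
where the $\zeta_i$ are independent standard Gaussians. The Talagrand--Bousquet inequality gives, with probability at least $1-\eta$,
\begin{equation}\label{bousquet}
Z\le2\E Z+C\sigma\sqrt{L/n}+CL/n .
\end{equation}

\emph{Testing} \cite{tsy}. Take $N\ge2$ equally likely distributions with pairwise KL divergences at most $D$. If a decoder has error probability at most $0.1$, Fano's inequality gives $D\ge0.9\ln N-0.33>0.4\ln N$. For $N=2$, every decoder has error probability at least $e^{-D}/4$, by the Bretagnolle--Huber inequality.

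\section{Proof of Theorem \ref{thm:dec}}\label{app:dec}
Put $\alpha=A/n$. We apply each of the three probability bounds below with $\eta/3$, which affects only constants. Note that $\ln|F|\le A$.

\begin{lemma}\label{lem:tests}
Condition (\ref{defend}) can always be met. Let $\bar\E$ denote expectation over a fresh example $(x,y)$ and an action $a\sim\bar q(\cdot|x)$. With probability at least $1-\eta$, every test satisfies $\bar\E u\le\bar\E v+C\alpha$.
\end{lemma}
\begin{IEEEproof}
Fix $x$ and any distribution of $y$. Consider the action that predicts a label if its probability is at least $8/9$, and abstains otherwise. We check that this action gives $\E u\le\E v/8$ in every test.

In (\ref{test1}), both functions vanish unless the action is the label $1-f(x)$. In that case $\E u\le1/9$ and $\E v\ge8/9$. In (\ref{test2}), both vanish unless the action is $\bot$ and $f'(x)\ne f''(x)$. In that case $\E u\le1/72$ and $\E v\ge1/9$.

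The minimax theorem for the resulting $3\times2$ game therefore provides a solution of (\ref{defend}). The game depends on $x$ only through the finite pattern $(f(x))_{f\in F}$, so $q_i$ can be chosen measurable.

There are $T\le2|F|^3$ tests. By (\ref{defend}) their total weight never increases, so $\kappa_n(\tau)\le T$. Since $u_i+v_i\le1$, concavity gives
\[
\ln(1+u_i-v_i/8)\ge u_i\ln2+v_i\ln(7/8).
\]
Summing over $i$, we obtain
\begin{equation}\label{online}
\sum_iu_i\le\tfrac15\sum_iv_i+\tfrac32\ln T .
\end{equation}

Let $\bar u_i,\bar v_i$ be the means of $u_i,v_i$ given the preceding samples. Since the variables lie in $[0,1]$, the processes
\[
\exp\sum_{j\le i}\big(v_j-2\bar v_j\big),\qquad\exp\sum_{j\le i}\big(\tfrac12\bar u_j-u_j\big)
\]
are supermartingales. Put $z=\ln(2T/\eta)$. By Markov's inequality and a union bound, with probability at least $1-\eta$ every test satisfies
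\[
\sum_iv_i\le2\sum_i\bar v_i+z,\qquad\sum_i\bar u_i\le2\sum_iu_i+2z .
\]
With (\ref{online}), this gives $\sum_i\bar u_i\le\sum_i\bar v_i+Cz$. The claim follows from $\sum_i\bar u_i=n\bar\E u$, $\sum_i\bar v_i=n\bar\E v$ and $z\le CA$.
\end{IEEEproof}

\textbf{Proof of Theorem \ref{thm:dec}:}
Let $f^\circ\in F$ represent the pattern of $\fopt$ in Step 1. The realizable bound gives $P(f^\circ\ne\fopt)\le C\alpha$, so it suffices to compare $\phi$ with $f^\circ$. Condition on Steps 1 and 2, assuming this bound and the conclusion of Lemma \ref{lem:tests}. Denote
\[
\psi_f(x,y)=w(x)\big(\one\{f(x)\ne y\}-\one\{f^\circ(x)\ne y\}\big).
\]
Let $(u,v)$ be the test (\ref{test1}) for $f^\circ$. Separating predictions from abstentions gives
\begin{equation}\label{split}
R(\phi)-R(f^\circ)=\bar\E u-\bar\E v+P\psi_{\tilde f}\le C\alpha+Z,
\end{equation}
where $Z=\max_{f\in F}(P-P_n)\psi_f$ refers to the sample of Step 3. Here we used $P_n\psi_{\tilde f}\le0$.

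Next let $(u,v)$ be the test (\ref{test2}) for $f^\circ,f',f''$. Then
\begin{equation}\label{metric}
\begin{aligned}
P(\psi_{f'}-\psi_{f''})^2&\le P\big(w\one\{f'\ne f''\}\big)=64\bar\E u+\bar\E v\\
&\le65\bar\E v+C\alpha\le65\,Q(f'\ne f'')+C\alpha .
\end{aligned}
\end{equation}
Thus every distance in the competition is controlled by the error measure.

To pass to empirical distances, let $\xi=\max_{f',f''}(P_n-2P)(\psi_{f'}-\psi_{f''})^2\ge0$. Every variable $Y\in[0,1]$ satisfies $\E e^{Y-2\E Y}\le1$. Hence $\E e^{n\xi}\le|F|^2$, and so $\E\xi\le2\alpha$.

Given the sample, the Gaussian process $n^{-1/2}\sum_i\zeta_i\psi_f(x_i,y_i)$ has increment variances at most $130\,Q(f'\ne f'')+C\alpha+\xi$. Compare it, by Sudakov--Fernique, with the process
\[
\sqrt{130}\,G_f+\sqrt{C\alpha+\xi}\;\zeta'_f ,
\]
where the $\zeta'_f$ are further independent standard Gaussians. Since $\E\max_f\zeta'_f\le\sqrt{2\ln|F|}$, symmetrization and Jensen's inequality give
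\[
\E Z\le\frac{C}{\sqrt n}\Big(\omega(Q)+\sqrt{\alpha\ln|F|}\Big)\le\frac{C\omega(Q)}{\sqrt n}+C\alpha .
\]
As $\psi_{f^\circ}=0$, (\ref{metric}) allows $\sigma^2=65\Delta(Q)+C\alpha$ in (\ref{bousquet}). Therefore $Z\le CW(Q)/\sqrt n+C\alpha$ with the required probability, and (\ref{split}) completes the proof. \hfill$\blacksquare$

\section{Memorization and Rounding}\label{app:mem}
From here on the labels are deterministic. A \emph{Poisson sample} is a sample whose size is Poisson with mean $n$. Its restrictions to disjoint sets are independent. Denote $\lambda_x=nP(\{x\})$. We will use
\begin{equation}\label{elem}
1-(1-e^{-z})^2\le e^{-\min\{z,z^2\}/4},\qquad z\ge0 .
\end{equation}
For $z\le1$ this follows from $1-e^{-z}\ge z/2$. For $z\ge1$ the left side is at most $2e^{-z}\le e^{-z/4}$.

\begin{lemma}\label{lem:gain}
Let $S$ be the set of points in a Poisson sample. With probability at least $1-\eta$,
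\[
nP(E\cap S)\ge\tfrac14\sum_{x\in E}\min\{\lambda_x,\lambda_x^2\}-L .
\]
\end{lemma}
\begin{IEEEproof}
By independence over the atoms in $E$,
\[
\E e^{-nP(E\cap S)}=\prod_{x\in E}\big(1-(1-e^{-\lambda_x})^2\big).
\]
Apply (\ref{elem}) and Markov's inequality.
\end{IEEEproof}

\begin{lemma}\label{lem:round}
From a soft classifier $\phi$ and two fresh Poisson samples, one can construct a binary classifier $\hat f$ such that $R(\hat f)\le R(\phi)+CL/n$ with probability at least $1-3\eta$.
\end{lemma}
\begin{IEEEproof}
Consider the nested partitions of $\X$ into dyadic cubes of side $2^{-j}$, $j\ge0$. Let $\hat\jmath$ be the first level at which no cube contains two distinct points of the first sample. Give each cube $B$ of this level an independent uniform variable $U_B\in[0,1]$. On the points of the second sample, let $\hat f$ be the observed label. At any other $x\in B$, let $\hat f(x)=\one\{U_B\le\phi(x)\}$.

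Put $\pi_j=\Pr(\hat\jmath\le j)$. With probability at least $1-\eta$ we have $\pi_{\hat\jmath}\ge\eta$. Fix such a level $j$. In each nonempty cube $B$, choose a point $x_B$ of largest mass, and put $a_B=nP(B\setminus\{x_B\})$.

Each cube splits into two measurable sets of mass at least $a_B/(4n)$. If $x_B$ carries at least a quarter of its mass, split off $x_B$. Otherwise all atoms carry less than a quarter, so some subset carries between a quarter and a half. On the event $\hat\jmath\le j$, no cube has both of its sets hit. Hence
\[
\eta\le\pi_j\le\prod_B\big(1-(1-e^{-a_B/4})^2\big),
\]
and (\ref{elem}) gives $\sum_B\min\{a_B,a_B^2\}\le64L$.

Consider the contribution of the sets $B\setminus\{x_B\}$ to $nR(\hat f)$. We may ignore the second sample here, since it can only help. The cubes with $a_B>1$ contribute at most $64L$. The others contribute independent variables in $[0,a_B]$, whose means are the corresponding contributions to $nR(\phi)$. By Hoeffding's inequality, their sum exceeds its mean by at most $6L$ with probability at least $1-\eta$.

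It remains to consider the points $x=x_B$. Put $e_x=|\phi(x)-g(x)|$. The indicators $I_x$ of an error at these points are independent, with means $e_xe^{-\lambda_x}$. Thus
\[
\E\exp\sum_x\lambda_xI_x=\prod_x\big(1+e_x(1-e^{-\lambda_x})\big)\le\exp\sum_x\lambda_xe_x .
\]
With probability at least $1-\eta$, these points contribute at most $L$ more to $nR(\hat f)$ than to $nR(\phi)$.
\end{IEEEproof}

\begin{lemma}\label{lem:master}
For $n\ge d+L$ there is a learner using $9n$ samples with the following property. For every $P$ and $g$ there is a set $E'$, all of whose points have $\lambda_x\le1$, such that with probability at least $1-6\eta$,
\begin{equation}\label{master}
n\big(R(\hat f)-R^*\big)\le C\sqrt n\,W(P|_{E'})-\tfrac14\sum_{x\in E'}\lambda_x^2+CA .
\end{equation}
\end{lemma}
\begin{IEEEproof}
The learner draws a Poisson sample $S$ and overwrites every hypothesis with $g$ on $S$. It applies Theorem \ref{thm:dec} to the resulting class, and then applies Lemma \ref{lem:round}. The three Poisson samples have total size above $6n$ with probability at most $e^{-n}\le\eta$. In that case the output is arbitrary.

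Fix $\fopt$ with $R(\fopt)\le R^*+1/n$, and let $E$ be its error region. Overwriting lowers its risk by $P(E\cap S)$. It does not increase the VC dimension, the error region, or any disagreement set. Theorem \ref{thm:dec} and Lemmas \ref{lem:gain} and \ref{lem:round} therefore give
\[
n\big(R(\hat f)-R^*\big)\le C\sqrt n\,W(P|_E)-\tfrac14\sum_{x\in E}\min\{\lambda_x,\lambda_x^2\}+CA .
\]
Put $E'=\{x\in E:\lambda_x\le1\}$ and $t=nP(E\setminus E')$. By subadditivity and (\ref{crude}), the set $E\setminus E'$ contributes at most $C\sqrt{t(d+L)}-t/4\le CA$.
\end{IEEEproof}

Replacing $\eta$ by $\eta/6$ changes $L$, $b(k)$ and $\Gamma$ by at most constant factors. We may therefore use Lemma \ref{lem:master} directly in the upper bounds below.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\subsection{Upper Bound}
We first bound the width of a measure with small atoms by the code profile.

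\begin{lemma}\label{lem:code}
Let $n\ge d+L$ and $0<\lambda\le1$. Let $Q$ have total mass $t/n\le1$, and no atom of mass above $\lambda/n$. Then, for $k=\lfloor t/\lambda\rfloor$,
\[
\sqrt n\,W(Q)\le C\sqrt{t\,b(k)}\,\ln\frac{en}{d+L}+CA .
\]
\end{lemma}
\begin{IEEEproof}
If $t\le300A$, use (\ref{crude}). Otherwise put $\rho_0=300A/t<1$, and let $\bar Q$ be the normalization of $Q$. Its atoms have mass at most $1/k$, and $k\ge t/2$.

Take $N\ge2$ hypotheses at pairwise $\bar Q$-distance at least $\rho\ge\rho_0$. Since $\rho\ge2d/n$, (\ref{haussler}) gives $\ln N\le3A$. Hence $k\rho\ge150A\ge42\ln N$.

Draw a Poisson process with intensity $k\bar Q/2$. With probability at least $1/2$ it has at most $k$ points. An atom of mass $p$ is present with probability $1-e^{-kp/2}\ge0.39kp$. So the number of distinct points on which two given hypotheses disagree is a sum of independent Bernoulli and Poisson variables, with mean at least $0.39k\rho$. By Chernoff's bound, it is below $k\rho/6$ with probability at most $e^{-k\rho/21}\le N^{-2}$.

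There are fewer than $N^2/2$ pairs, so a $(k,k\rho/6,N)$-code exists. Therefore
\begin{equation}\label{packing}
\rho\ln(N/\eta)\le6b(k).
\end{equation}
In (\ref{dudley}), use (\ref{packing}) for $z^2\ge\rho_0$ and (\ref{haussler}) below this value. This gives
\[
\omega(\bar Q)\le C\sqrt{b(k)}\ln(1/\rho_0)+C\sqrt{\rho_0A}.
\]
The case $N=2$ of (\ref{packing}) gives $L\Delta(\bar Q)\le6b(k)+\rho_0A$. The claim follows from $\sqrt n\,W(Q)=\sqrt t\,W(\bar Q)$ and $1/\rho_0\le n/(d+L)$.
\end{IEEEproof}

\textbf{Proof of the upper bound:}
Put $\ell=\ln(1/\delta)$ and $n=\lceil C_0\Gamma\ell^3\rceil$, for a large constant $C_0$. By (\ref{classical}) we may assume that $n\le C(d+L)/\delta^2$, with $C$ independent of $C_0$. Then
\[
\ln\frac{en}{d+L}\le C\ell,\qquad A\le d\ln\frac{en}{d+L}+2L\le C\ell\,\delta\Gamma .
\]

Choose $J$ with $\delta/2<2^{-J}\le\delta$. Partition the set $E'$ of Lemma \ref{lem:master} into
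\[
E_j=\{x\in E':2^{-j}<\lambda_x\le2^{1-j}\}\quad(1\le j<J),\qquad E_J=\{x\in E':\lambda_x\le2^{1-J}\}.
\]
Put $t_j=nP(E_j)$ and $k_j=\lfloor2^{j-1}t_j\rfloor$. Since $2^{-J}t_J\le\delta n$,
\[
\sum_{x\in E'}\lambda_x^2\ge\sum_{j=1}^J2^{-j}t_j-\delta n .
\]
Subadditivity and Lemma \ref{lem:code} bound the right side of (\ref{master}) by
\[
\frac{\delta n}4+CJA+\sum_{j=1}^J\Big(C\ell\sqrt{t_jb(k_j)}-\frac{2^{-j}t_j}4\Big).
\]
A summand with $k_j=0$ is nonpositive. For the others, we have both $2^{-j}\ge\delta/2$ and $2^{-j}\ge t_j/(4k_j)$. With $k=k_j$ and $b=b(k_j)$, the summand is thus at most each of
\[
\sup_{t\ge0}\Big(C\ell\sqrt{tb}-\frac{\delta t}8\Big)\le\frac{C\ell^2b}\delta,\qquad
\sup_{t\ge0}\Big(C\ell\sqrt{tb}-\frac{t^2}{16k}\Big)\le C\ell^{4/3}(kb^2)^{1/3}.
\]
So every summand is at most $C\ell^2\delta\Gamma$. Since $J\le C\ell$, we conclude that
\[
n\big(R(\hat f)-R^*\big)\le\delta n/4+C\ell^3\delta\Gamma\le\delta n
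\]
when $C_0$ is large enough. \hfill$\blacksquare$

\subsection{Lower Bound}
\begin{lemma}\label{lem:lower}
Suppose that $\F$ contains a $(k,r,N)$-code, and put $V=\gamma\big(k,\frac rk\ln\frac N\eta\big)$. Then $m(\delta,\eta)\ge cV$, or $V\le C(d\ln(1/\delta)+L)/\delta$.
\end{lemma}
\begin{IEEEproof}
The value $V$ increases with $r\ln(N/\eta)$ and decreases with $k$. We first make two reductions, each of which loses at most a constant factor in $V$.

\emph{A common point.} We arrange that all the hypotheses agree at a point $x_0$ outside the point set $Z$ of the code. If $N\ge3$, take any $x_0$ and keep a majority of hypotheses that agree there. If $N=2$ and the two agree somewhere, choose $x_0$ there. If they are complementary, a third hypothesis differs from one of them on at least half of $Z$, and also agrees with that one somewhere. Use this pair. In all cases, delete $x_0$ from $Z$ if it is present, and reset $k=|Z|$.

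\emph{Comparable distances.} We arrange that all distances lie in $[r,4r]$, and that $\ln(N/\eta)$ is replaced by a number $\Lambda$, where either $\Lambda=\ln N$, or $N=2$ and $\Lambda=L$.

If $L\ge\ln N$, keep any two words and let $r$ be their distance. Otherwise we pass to a local packing, as in \cite{yb}. Let $\mathcal N_0$ be the code, and let $\mathcal N_{j+1}$ be a maximal subset of $\mathcal N_j$ with distances at least $2^{j+1}r$. Assign each word of $\mathcal N_j$ to a nearest word of $\mathcal N_{j+1}$, and let $N_j$ be the size of the largest group. Its distances lie in $[2^jr,2^{j+2}r]$. Since $\prod_jN_j\ge N$, some $j$ has $\ln N_j\ge2^{-j-1}\ln N$. Keeping that group reduces $r\ln N$ by at most a factor of two.

Denote the resulting hypotheses by $f_1,\dots,f_N$, and put
\[
\beta=\max\Big\{10\Big(\frac{\Lambda k}{r^2}\Big)^{1/3},\ \frac{16\delta k}r\Big\}.
\]
Then $V\le C\Lambda/(\beta\delta)$. If $\beta>1/2$, then with $\rho=r/k$, (\ref{haussler}) gives
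\[
V\le\frac C\delta\Big(d\ln\frac{2e}\rho+L\Big)\min\Big\{1,\frac\rho\delta\Big\}\le\frac{C(d\ln(1/\delta)+L)}\delta ,
\]
which is the second alternative. So assume $\beta\le1/2$. We show that every learner with $n\le\Lambda/(2000\beta\delta)$ samples fails.

\emph{The instance.} Give each point of $Z$ mass $p=16\delta/(\beta r)\le1/k$, and put the remaining mass on $x_0$. Choose $I$ uniformly from $\{1,\dots,N\}$. Obtain $g$ from $f_I$ by flipping the label at each point of $Z$ independently, with probability $(1-\beta)/2$. Each realization of $g$ is a deterministic ground truth.

Let $S$ be the set of points of $Z$ that appear in the sample. It is independent of $(I,g)$, and by Markov's inequality
\begin{equation}\label{seen}
\Pr\Big(|S|>\frac{\beta r}{32}\Big)\le\frac{32nkp}{\beta r}\le\frac{512\Lambda k}{2000\beta^3r^2}<0.001 .
\end{equation}

\emph{The planted word cannot be decoded.} Decode $I$ by the word nearest to the learner's output $\hat f$ on $Z$. Let $\mathcal B$ be the event that decoding fails and $|S|\le\beta r/32$.

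Each distinct observed point on which two words differ contributes $\beta\ln\frac{1+\beta}{1-\beta}\le3\beta^2$ to the divergence between their laws of the sample. All pairwise divergences are thus at most
\[
3\beta^2\cdot4rnp=192n\delta\beta\le\Lambda/10 .
\]
If $\Lambda=\ln N$, Fano's inequality and (\ref{seen}) give $\Pr(\mathcal B)\ge0.099$.

If $N=2$ and $\Lambda=L$, condition on the unlabeled sample. By Markov's inequality and (\ref{seen}), with probability at least $0.49$ the conditional divergence is at most $L/5$ and $|S|\le\beta r/32$. The Bretagnolle--Huber inequality then gives $\Pr(\mathcal B)\ge0.12\,\eta^{1/5}$.

Since $\eta\le1/100$, in both cases $\frac34\Pr(\mathcal B)>\eta$.

\emph{A decoding error causes excess risk.} Condition on $I$, the labeled sample and the learner's randomness, and suppose that $\mathcal B$ holds. Then $\hat f$ and $f_I$ differ on at least $r/2$ points of $Z$, of which $D\ge r/4$ are outside $S$.

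At each of these $D$ points, the loss of $\hat f$ minus the loss of $f_I$ is an independent sign with mean $\beta$. Since $k\ge r$ and $k\ge1$, we have $\beta^2r\ge100\Lambda^{2/3}\ge64$. By Chebyshev's inequality, the signs sum to at least $\beta D/2$ with probability at least $1-4/(\beta^2D)\ge3/4$. The points of $S$ contribute at least $-|S|$, and $f_I$ is correct at $x_0$. Therefore, with conditional probability at least $3/4$,
\[
R(\hat f)-R^*\ge R(\hat f)-R(f_I)\ge p\Big(\frac{\beta r}8-\frac{\beta r}{32}\Big)>\delta .
\]
The failure probability, averaged over $g$, exceeds $\eta$. Hence it exceeds $\eta$ for some fixed $g$.
\end{IEEEproof}

\textbf{Proof of the lower bound:}
Taking the supremum over codes in Lemma \ref{lem:lower} gives
\[
\Gamma\le C\,m(\delta,\eta)+C(d\ln(1/\delta)+L)/\delta .
\]
By (\ref{classical}), the last term is at most $C\,m(\delta,\eta)\ln(1/\delta)$. When it is at most $\Gamma/2$, it can instead be absorbed into the left side. This proves both statements. \hfill$\blacksquare$

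\section{Proof of Theorem \ref{thm:set}}\label{app:set}
\begin{lemma}\label{lem:diffuse}
There is $a>0$, depending only on $\F$, such that $W(Q)\le C\sqrt{s+L}$ for every measure $Q$ of total mass at most $1$ with no atom of mass above $a$.
\end{lemma}
\begin{IEEEproof}
Choose $k_0$ so that no $s+1$ sets of size at least $k_0$ are set-shattered. By (\ref{haussler}), there is $\rho_1>0$, depending only on $d$, such that the range $z^2\le\rho_1$ contributes at most $1$ to (\ref{dudley}). Put $N_1=(2e/\rho_1)^{3d}$ and $a=\rho_12^{-N_1-1}/k_0$.

Take a family of hypotheses at pairwise $Q$-distance at least $\rho\ge\rho_1$. It has at most $N_1$ members, so it divides $\X$ into at most $2^{N_1}$ cells on which all its members are constant. The cells with fewer than $k_0$ points have total mass at most $2^{N_1}k_0a\le\rho/2$. Remove them.

On the remaining cells the distances are at least $\rho/2$. There the family has VC dimension at most $s$, because the cells containing shattered points are set-shattered. Applying (\ref{haussler}) to this family gives $\ln M_Q(\rho)\le3s\ln(4e/\rho)$. By (\ref{dudley}), $\omega(Q)\le C\sqrt s+1$. The claim follows since $\Delta(Q)\le1$.
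\end{IEEEproof}

\textbf{Proof of Theorem \ref{thm:set}:}
Take $n=\lceil C_0(s+L)/\delta^2\rceil$. For small $\delta$ we have $n\ge\max\{d+L,1/a\}$. The atoms of $P|_{E'}$ have mass at most $1/n$, so Lemmas \ref{lem:master} and \ref{lem:diffuse} give
\[
R(\hat f)-R^*\le C\sqrt{\frac{s+L}n}+C\,\frac{d\ln(en/d)+L}n .
\]
The first term is at most $\delta/2$ for a large universal $C_0$. The second is at most $\delta/2$ for all $\delta$ below a threshold that depends only on $d$.

For the lower bound, take $s$ set-shattered sets of the same, arbitrarily large, size. They are necessarily disjoint. The Gilbert--Varshamov bound gives $b(k)\ge c(s+L)$ for arbitrarily large $k$. Hence some code has $V\ge c(s+L)/\delta^2$. For small $\delta$ this rules out the second alternative of Lemma \ref{lem:lower}, and so $m(\delta,\eta)\ge c(s+L)/\delta^2$. \hfill$\blacksquare$

\end{document}
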